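\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\nir}{\operatorname{NIR}}
\newcommand{\ir}{\operatorname{IR}}

\title{Inequality in Two Network Formation Games: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nash Inequality Ratio (NIR) of a game is the largest factor by which the costs of two agents can differ within one Nash equilibrium. Johnson and D'Souza bounded it for two network formation games, and we give short, self-contained proofs of both of their theorems. For the game of Fabrikant et al., with edge price $\alpha$, the bound is $1+\alpha$ when $\alpha<1$, and $\max\{2,(1+\alpha)/2\}$ in the limit of many agents when $\alpha\geq1$ is fixed. Our argument gives the exact NIR for every $\alpha>0$ and every number $n\geq2$ of agents. For the sum-of-distances game of Ehsani et al.\ with positive budgets, costs in a connected equilibrium differ by a factor of less than $2$. Each upper bound uses one deviation by one agent.
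\end{abstract}

\section{Introduction}
\label{sec:intro}

An outcome that nobody wishes to leave may still treat its participants very differently. Johnson and D'Souza \cite{JD} proposed to measure this by the \emph{Nash Inequality Ratio} (NIR): divide the highest cost in an equilibrium by the lowest, and take the worst case over all equilibria.

Their main results concern two games in which $n$ agents build edges in order to be close to one another. In the {\sc Undirected Connections} (UC) game \cite{Fab}, edges are sold at a price $\alpha$. In the {\sc Undirected Bounded Budget Connections} (UBBC) game \cite{Ehsani}, edges are free, but each agent has a positive quota. Theorem~1 of \cite{JD} bounds the NIR of the UC game by $1+\alpha$ for $\alpha<1$, and by $\max\{2,(1+\alpha)/2\}$ as $n\to\infty$ for fixed $\alpha\geq1$. Theorem~2 of \cite{JD} bounds the NIR of the UBBC game by $2$. We reprove both theorems from the definitions. The only earlier proofs that we know of are the original ones.

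Section~\ref{sec:ub:uc} treats the UC game. For $\alpha\geq1$, the argument in \cite{JD} decomposes a shortest-path tree, optimizes over the parameters of the decomposition to reduce to stars, and then analyzes the stars. We instead let one agent link to a second agent and to all of the second agent's non-neighbors. This bounds their cost ratio by a monotone function of a single number. The two endpoint values are attained, so we obtain the exact NIR for each $n\geq2$, without assuming that $\alpha$ is constant.

Section~\ref{sec:ub:ubbc} treats connected equilibria of the UBBC game, which are the ones in which costs are finite. The argument in \cite{JD} has the worst-off agent redirect an edge to the best-off agent. Since that move can disconnect the network, the argument calls on a structure theorem of Mihal\'ak and Schlegel \cite{MS} and a further case analysis on trees. We give the move to an agent for whom it is always harmless, and carry the resulting bound back to the worst-off agent with the triangle inequality.

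Section~\ref{sec:con} has some final comments. The examples showing tightness are not needed for the upper bounds and are checked in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

We recall the inequality measure (Section~\ref{sec:prelim:nir}) and the two games (Section~\ref{sec:prelim:games}), mostly in the notation of \cite{JD}, and point out the earlier ideas on which our proofs draw.

\subsection{Nash Inequality Ratio}
\label{sec:prelim:nir}

Let $N=\{1,\dots,n\}$, with $n\geq2$, be the set of agents, and let $c_i(s)$ be the cost of agent $i$ under the joint strategy $s=(s_1,\dots,s_n)$. We call $s$ a (pure) \emph{Nash equilibrium} if no agent $i$ can reduce $c_i$ by changing $s_i$ alone. The \emph{inequality ratio} of $s$ is
\[
\ir(s)=\frac{\max_{i\in N}c_i(s)}{\min_{i\in N}c_i(s)},
\]
and the NIR is its maximum over Nash equilibria with finite costs.\footnote{In both games, a disconnected network gives every agent infinite cost, so its ratio is undefined. No UC equilibrium is disconnected, because any agent can link to everyone. Ehsani et al.\ charge a large finite penalty for each unreachable agent, and under their convention all equilibria with positive budgets are connected too \cite[Lemma~3.1]{Ehsani}.} To bound the NIR, it is enough to bound $c_\chi(s)/c_\mu(s)$ for all distinct agents $\chi$ and $\mu$. It helps to think of $\chi$ as the worst off and $\mu$ as the best off, though the proofs do not require this.

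\subsection{Network Formation Games}
\label{sec:prelim:games}

In both games, agent $i$ chooses a set $s_i\subseteq N\setminus\{i\}$ of agents to link to. The undirected network $G_s$ contains the edge $\{i,j\}$ when $j\in s_i$ or $i\in s_j$. Write $\ell(i,j)$ for distance in $G_s$, and
\[
d_i(s)=\sum_{j\in N}\ell(i,j)
\]
for the \emph{usage cost} of $i$. Note that a deviation by $i$ can change only edges incident to $i$.

\subsubsection{The Undirected Connections Game}

The game of Fabrikant, Luthra, Maneva, Papadimitriou, and Shenker \cite{Fab} has a parameter $\alpha>0$. Every set $s_i$ is permitted, and
\[
c_i(s)=\alpha|s_i|+d_i(s).
\]
Comparing two agents by having one link to the other is a standard device; the version in \cite{JD} extends an argument of Albers et al.\ \cite{Albers}. Deviations that discard a whole strategy and put everyone within two steps have also been used before. Graham et al.\ \cite[Lemma~2.6]{Graham}, for example, choose the new links at random in order to bound the Price of Anarchy. Our deviation combines these two ideas.

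\subsubsection{The Undirected Bounded Budget Connections Game}

We use the game of Ehsani et al.\ \cite{Ehsani} in the form studied in \cite{JD}. Agent $i$ has an integer budget $k_i\geq1$, must keep $|s_i|\leq k_i$, and pays
\[
c_i(s)=d_i(s).
\]
Budgets may differ between agents. Alimi et al.\ \cite{Alimi} recently showed that equilibria with positive budgets can have arbitrarily large diameter, so the bound of $2$ is not a consequence of all distances being small.

The set of agents whose shortest paths to a root all pass through a given agent is a familiar tool. \`Alvarez and Messegu\'e \cite[Section~3]{AM} use such sets in the UC game, and they also use the fact that an agent farthest from the root can safely trade its edges for a link to the root. We apply that idea inside one such set and combine it with Lemma~\ref{lem:behind}.

\section{NIR Upper Bounds}
\label{sec:ub}

Theorems~\ref{thm:uc} and~\ref{thm:ubbc} below imply the theorems with the same numbers in \cite{JD}. Their proofs are independent of each other.

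\subsection{The Undirected Connections Game}
\label{sec:ub:uc}

\begin{theorem}
\label{thm:uc}
Consider the UC game with $n\geq2$ agents and edge price $\alpha>0$.
\begin{enumerate}
\item If $\alpha<1$, then $\nir\leq1+\alpha$.
\item If $\alpha\geq1$, then
\begin{equation}
\label{eq:uc}
\nir\leq\max\left\{\frac{2n-3+\alpha}{n-1},\ \frac{(1+\alpha)(n-1)}{2n-3}\right\}.
\end{equation}
For fixed $\alpha$, the right-hand side tends to $\max\{2,(1+\alpha)/2\}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ be a Nash equilibrium. Every agent pays at least $n-1$, and could pay $(1+\alpha)(n-1)$ by linking to everyone. This proves the first part.

For the second part, fix distinct agents $\mu$ and $\chi$. Among the other $n-2$ agents, suppose that $a$ are adjacent to $\mu$ and $b$ are not. Then $c_\mu(s)\geq1+a+2b$.

Agent $\chi$ could replace its strategy with links to $\mu$ and to the $b$ non-neighbors. It would then reach the remaining $a$ agents within two steps, through $\mu$. Hence $c_\chi(s)\leq(1+\alpha)(1+b)+2a$. Substituting $a=n-2-b$ gives
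\[
\frac{c_\chi(s)}{c_\mu(s)}\leq\frac{2n-3+\alpha+(\alpha-1)b}{n-1+b}.
\]
The right-hand side is a quotient of affine functions of $b$ with positive denominator, so it is monotone on $0\leq b\leq n-2$. Its values at $b=0$ and $b=n-2$ are the two terms in \eqref{eq:uc}.
\end{proof}

Both bounds hold with equality. The first is attained by a complete network, and the two terms in \eqref{eq:uc} are the cost ratios in a star paid for by its leaves and a star paid for by its center (Proposition~\ref{prop:tight} in Appendix~\ref{app}).

\subsection{The Undirected Bounded Budget Connections Game}
\label{sec:ub:ubbc}

\begin{theorem}
\label{thm:ubbc}
Let $s$ be a Nash equilibrium of the UBBC game with arbitrary budgets $k_i\geq1$, and suppose that $G_s$ is connected. Then $c_\chi(s)\leq2c_\mu(s)-1$ for all distinct agents $\mu$ and $\chi$. In particular, $\nir<2$.
\end{theorem}

Fix $\mu\neq\chi$. Say that an agent $z$ is \emph{behind} $\chi$ if every shortest $\mu$--$z$ path contains $\chi$. Thus $\chi$ is behind itself, and $\mu$ is not behind $\chi$. If $\chi$ traded an edge for a link to $\mu$, it might lose its short routes to the agents behind it. The farthest of those agents runs no such risk, so that agent will deviate instead. The following lemma, which does not assume equilibrium, relates its cost to the cost of $\chi$.

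\begin{lemma}
\label{lem:behind}
If $G_s$ is connected and $z$ is behind $\chi$, then
\[
d_\chi(s)\leq d_\mu(s)+d_z(s)-(n-1).
\]
\end{lemma}

\begin{proof}
Take any agent $x\neq\mu$ and put $L=\ell(\mu,x)+\ell(z,x)$, so that $L\geq\ell(\mu,z)$. We claim that $\ell(\chi,x)<L$.

If $L=\ell(\mu,z)$, then $x$ lies on a shortest $\mu$--$z$ path. This path has length $L$ and also contains $\chi$. Neither $x$ nor $\chi$ is its endpoint $\mu$, so $\ell(\chi,x)<L$.

If $L>\ell(\mu,z)$, go from $\chi$ to $x$ once through $\mu$ and once through $z$:
\[
2\ell(\chi,x)\leq\ell(\chi,\mu)+\ell(\mu,x)+\ell(\chi,z)+\ell(z,x)=\ell(\mu,z)+L<2L.
\]

Distances are integers, so $\ell(\chi,x)\leq\ell(\mu,x)+\ell(z,x)-1$ for all $x\neq\mu$. Sum these $n-1$ inequalities and add $\ell(\chi,\mu)\leq\ell(z,\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ubbc}]
Among the agents behind $\chi$, choose $z$ farthest from $\mu$ (possibly $z=\chi$). Every agent $x\neq z$ has a shortest path from $\mu$ that avoids $z$. Otherwise, every shortest $\mu$--$x$ path would begin with a shortest $\mu$--$z$ path, so $x$ would be behind $\chi$ and farther from $\mu$ than $z$ is.

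Since $k_z\geq1$, agent $z$ could switch to the strategy $\{\mu\}$. Paths avoiding $z$ survive the switch, so $z$ would reach each $x\neq z$ within $1+\ell(\mu,x)$ steps. As $s$ is an equilibrium,
\begin{equation}
\label{eq:z}
c_z(s)\leq\sum_{x\neq z}\bigl(1+\ell(\mu,x)\bigr)=n-1+c_\mu(s)-\ell(\mu,z)\leq c_\mu(s)+n-2.
\end{equation}
Lemma~\ref{lem:behind} now gives $c_\chi(s)\leq c_\mu(s)+c_z(s)-(n-1)\leq2c_\mu(s)-1$.
\end{proof}

The constant $2$ is best possible. When all budgets equal a fixed $k$, there are equilibria whose ratio tends to $2$ as $n\to\infty$ (Proposition~\ref{prop:tight}).

\section{Discussion and Conclusions}
\label{sec:con}

Neither upper bound depends on a description of equilibrium networks. The UC bound counts the neighbors of one agent, and the UBBC bound combines one deviation with an inequality that holds in all connected graphs. We have not revisited the separate results of \cite{JD} on efficiency.

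Any strategy of $z$ that contains $\mu$ yields \eqref{eq:z}, and no deviation is needed if $z$ is already adjacent to $\mu$. Theorem~\ref{thm:ubbc} therefore remains true when agents must spend their positive budgets in full, as in \cite{Ehsani}. It also holds for any connected network in which each agent owns an edge and no agent can lower its usage cost by redirecting a single edge that it owns. This last condition is the asymmetric swap-equilibrium of \cite{MS}.

\appendix

\section{Omitted Proofs}
\label{app}

The UC examples below are those used in \cite{JD}. The UBBC example is a trimmed version of one in Section~4.2 of that paper.

\begin{proposition}
\label{prop:tight}
The bounds of Theorem~\ref{thm:uc} are attained for every $n\geq2$ and $\alpha>0$. The UBBC game in which all budgets equal $k$, where $1\leq k\leq n-1$, has a connected equilibrium with inequality ratio $2-k/(n-1)$.
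\end{proposition}

\begin{proof}
An agent of degree $\delta$ has usage cost at least $2(n-1)-\delta$, with equality if everyone is within two steps of it. In the UC game, suppose that $r$ agents link to $i$, and that $i$ links to $t$ agents other than these. Then
\begin{equation}
\label{eq:lower}
c_i\geq2(n-1)-r+(\alpha-1)t,
\end{equation}
with equality if the network has diameter at most two and no edge is bought twice. The three UC examples below meet both conditions. A deviation by $i$ cannot change $r$.

For $\alpha<1$, let each agent $i$ link to all $j<i$. Every agent has the largest possible $t$, namely $n-1-r$, so \eqref{eq:lower} shows that this is an equilibrium. Agent $n$ pays $(1+\alpha)(n-1)$ and agent $1$ pays $n-1$.

For $\alpha\geq1$, take a star in which either the leaves buy all the edges or the center does. In both cases every agent has the smallest $t$ that keeps the network connected, so \eqref{eq:lower} shows that both stars are equilibria. In the first, a leaf pays $2n-3+\alpha$ and the center pays $n-1$. In the second, the center pays $(1+\alpha)(n-1)$ and a leaf pays $2n-3$.

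In the UBBC game, let $s_i=\{j\in N: j<i,\ j\leq k\}$. Agents $1,\dots,k$ are adjacent to everyone and pay $n-1$, the least possible cost. Each remaining agent receives no links, so its degree is at most $k$ whatever it does, and its cost of $2(n-1)-k$ cannot be improved. Thus $s$ is an equilibrium with $\ir(s)=2-k/(n-1)$.
\end{proof}

\end{document}
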